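# Tracking Memories with Diverse Time Preferences Requires One Forget Gate Each

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent networks must hold many facts at once, each of which becomes obsolete at its own time. Yet efficient designs such as Mamba-2 give a whole head a single scalar forget gate, and it has been unclear whether a larger state or more layers can make up for this. This paper settles the question under three axioms met by the standard architectures. A network with $G$ gates in total can maintain $G$ independently overwritten bits at every length, but no fixed width or depth lets it maintain $G+1$. With $L$ layers, state dimension $N$ and sensitivity $\Lambda$, the extra bit can be maintained for $T$ steps at a least cost of $N\log(\Lambda T)=\Theta(T^{1/\min\{L,G+1\}})$. One more gate reduces this cost to $O(\log T)$. Both the lower bound and the matching construction parallel results of Pitis about objectives with different discount factors.

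## 1 Introduction

That a recurrent network must learn when to forget is an old observation [1]. In current linear recurrent networks, how finely it may forget is a central design choice. Mamba [2] and gated linear attention [3] gate their channels separately. Mamba-2 [4] shares one scalar gate across each head, accepting a less expressive transition in return for faster training and a much larger state. Later work argues informally that such a gate cannot drop one association while keeping the others [5], and the two kinds of gate are still being compared empirically [6].

What does sharing a gate cost, and can state size or depth pay for it? Existing theory does not say. Results based on formal languages and circuits [7–10] leave the number of heads unrestricted, so they cannot distinguish the two designs: a diagonal layer is a scalar-gated layer with one head per coordinate. Lower bounds for copying and recall [11] count stored bits and ignore gating. Direct comparisons give constructions or treat a single layer [12, 13]. We know of no lower bound that separates the designs in deep networks.

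This paper frames the question with an idea from multi-objective reinforcement learning. Pitis [14] studies value functions satisfying $V=R+\gamma V'$, with a discount $\gamma$ that depends on the state and action. He shows that objectives with different discounts cannot be aggregated under one discount, unless their weights drift multiplicatively with history. A gated recurrence has the same form, and its forget gate is a time preference. Our lower bound is an analogue of his impossibility for many heads and layers. Our matching upper bound uses a reweighting that resembles his remedy.

Section 2 illustrates the conflict with two bits and one gate. Section 3 states the axioms and the impossibility result. Section 4 shows how long the impossibility can be postponed. Section 5 treats random inputs and discusses scope and related work, and Section 6 concludes. Full proofs are in Appendix B.

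## 2 Motivation: The Lecturer's Blackboard

A lecturer keeps an announcement and a running calculation on one blackboard. Her eraser can only fade the whole board.

Model the board as $s\in\mathbb R^2$. At each step it is multiplied by a gate $a$, and then $\pm1$ is added to one coordinate. The sign of each coordinate should match its latest entry. The lecturer writes $+1$ in the first coordinate, then $+1$ nineteen times in the second, and finally $-1$ in the second. The correct signs are $(+,-)$.

| Gate $a$ | Final board | Outcome |
|---|---|---|
| $1$ | $(1,\ 18)$ | old calculations outvote the new one |
| $0.9$ | $(0.12,\ 6.78)$ | old calculations still win |
| $0$ | $(0,\ -1)$ | the announcement is lost |
| $1/2$ | $(2^{-20},\ -2^{-19})$ | correct, with exponentially small margins |

With one gate per coordinate the problem disappears. But a deep network has other options. It can write in fresh coordinates, copy the announcement to a higher layer before erasing, or subtract an entry that a lower layer still remembers. We will see that these options buy time, and determine how much.

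## 3 Impossibility of Tracking More Registers than Gates

**Notation.** Inputs are words $x$ of length at most $T$, with prefixes $x_{\le t}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma_{\min}$ for the least singular value. Matrix-valued states are flattened into vectors. Logarithms are base 2.

### 3.1 Representing gated networks

A network has $L$ layers, each a collection of heads. Head $h$ has a state $s^h_t$ that evolves as

$$s^h_t=A^h_t\,s^h_{t-1}+r^h_t,\qquad s^h_0=0. \tag{1}$$

The dimensions of all heads sum to $N\ge1$. For a head in layer $\ell$, the transition $A^h_t$ and the write $r^h_t$ are functions of:

- the position $t$;
- the tokens at times $t-w,\dots,t$;
- the states of all layers below $\ell$ at those times.

The window $w\ge0$ accounts for short convolutions and sliding-window attention. Times before the start carry blank tokens and zero states. The output $y_t$ is a function of the same kind that sees all $L$ layers. We write $A^h(x)$, $r^h(x)$ and $y(x)$ for the values at the last step of $x$.

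For words of equal length, let $d_\ell(x,x')=\infty$ if their last $w+1$ tokens differ. Otherwise, let it be the largest distance between their states over the last $w+1$ steps and all heads in layers $1,\dots,\ell$. The empty maximum is zero. Each $d_\ell$ obeys the triangle inequality.

**Axiom 1 (Discounting).** *Always $\|A^h_t\|\le1$.*

**Axiom 2 (Shared time preference).** *For some integer $\rho\ge1$, always $\sigma_{\min}(A^h_t)\ge\|A^h_t\|^\rho$.*

Axiom 2 says that a head cannot forget in one direction without forgetting, at a comparable rate, in all of them. Call a head *ungated* if $\|A^h_t\|=1$ always, in which case its transitions are orthogonal. The **number of gates** $G$ is the number of other heads, summed over all layers.

**Axiom 3 (Bounded sensitivity).** *For some $\Lambda\ge1$, all words $x,x'$ of equal length at most $T$, and every head $h$ in layer $\ell$,*

$$\|r^h(x)\|\le\Lambda,\qquad \|y(x)-y(x')\|_\infty\le\Lambda\, d_L(x,x'),$$

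$$\max\{\|A^h(x)-A^h(x')\|,\ \|r^h(x)-r^h(x')\|\}\le\Lambda\, d_{\ell-1}(x,x').$$

The constant $\Lambda$ may depend on $T$. The last row of the table shows why it must be accounted for. We therefore measure a network by its **budget**

$$M=N\log(2\Lambda T).$$

**Remark 3.1.1.** Mamba-2 and RetNet [15] satisfy Axiom 2 with $\rho=1$. So does any scalar gate multiplied by an input-dependent rotation or reflection. A Mamba channel has transition $\exp(-\Delta_t\,\mathrm{diag}(\lambda))$ and counts as one head, with $\rho=\lceil\lambda_{\max}/\lambda_{\min}\rceil$. In gated linear attention, each separately gated row counts as one head.

**Remark 3.1.2.** The maps between layers are otherwise arbitrary. With fixed weights and the usual normalization, writes are bounded, states grow at most linearly, and the maps have polynomially bounded derivatives on that range. Such a network has $M=O(\log T)$.

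### 3.2 Representing diverse time preferences

There are $n$ one-bit *registers*. Token $(i,b)$ overwrites register $i$ with bit $b$, and the blank token $\bot$ does nothing. A network **tracks** the registers for $T$ steps if, on every word of length at most $T$, the output $y_i$ is within $1/3$ of the last bit written to $i$, whenever there is one.

This is $n$ interleaved copies of the flip-flop task [16], or associative recall with overwriting. Register $i$ is itself a discounted sum. Its discount is $0$ when $i$ is written and $1$ otherwise. Hence **one layer with $n$ gates tracks $n$ registers at every length, with $N=n$ and $\Lambda=1$.**

### 3.3 Impossibility result

**Theorem 1 (Impossibility).** *Consider a network satisfying Axioms 1–3 with $G$ gates and $n>G$ registers. Let $K=\min\{L,G+1\}$, and suppose that*

$$T\ \ge\ \tau^*:=(Lw+2)\left[\,648\,\rho^2L^3(G+1)^2\,M\,\right]^K. \tag{2}$$

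*Then there are words $x,x'$ of equal length at most $\tau^*$ that leave different bits in some register, while*

$$\|y(xv)-y(x'v)\|_\infty\le\frac1{3T^2}$$

*for every word $v$ with $|xv|\le T$. In particular, the network does not track the registers for $T$ steps.*

*Sketch of Proof.* See Appendix B.2 for the full argument. Take two histories that the lower layers cannot distinguish, and continue them identically. In each head of the next layer the writes cancel, so the difference of states is simply discounted by that head's gates.

Now write a long run of bits to a fresh register, and consider the heads that hold earlier registers. One possibility is that some choice of bits makes one of those heads forget. Otherwise they are all nearly invertible. Two choices must then collide in those heads, and we can undo their common suffix. This gives two histories with different last bits that only *other* heads can distinguish. Each register therefore needs a gated head of its own, and a layer with $g$ gates loses one of $g+1$ registers.

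The resulting pair of histories acts as a single write that this layer cannot see. We use such writes against the next layer, and continue upward. Each stage multiplies the length by $O(M)$, and there are at most $K$ stages. ∎

**Intuition of Proof.** Pitis finds two alternatives between which one objective is indifferent and the other is not. The shared discount must then be that of the objective that cares. Here we find two histories between which the occupied heads are indifferent and a new register is not. Some unoccupied gate must then adopt that register's time preference.

The closest earlier results concern $G=0$. A flip-flop cannot be built from a cascade of finite groups [17], and a reversible automaton needs exponentially many states to remember its last input [18]. The step that undoes a common suffix comes from the latter argument.

**Remark 3.3.1.** The continuation $v$ may contain additional kinds of token. Theorem 1 therefore also applies when a register is reported only in response to a query.

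**Remark 3.3.2.** At constant depth, the length in (2) is polynomial in the size of the network, even when the number of gates grows.

## 4 Postponing Impossibility with Reweighting

Pitis escapes his impossibility by absorbing the ratio of two discounts into a running weight. In our notation, suppose that $s_t=\gamma_ts_{t-1}+r_t$, while the available gate is $a_t$, both being positive. Then

$$c_t=\prod_{u\le t}\frac{\gamma_u}{a_u}\qquad\Longrightarrow\qquad\frac{s_t}{c_t}=a_t\,\frac{s_{t-1}}{c_{t-1}}+\frac{r_t}{c_t}. \tag{3}$$

The same identity is used to parallelize gated linear attention [3]. With $\gamma_t=1/2$ and $a_t=1$, it tells the lecturer never to erase, and to write each entry twice as large as the last. This works, but $\log\Lambda$ grows linearly in $T$.

### 4.1 Possibility result

Pitis also proposes resetting the running weights at regular intervals. For us a reset would destroy information, unless a summary is first passed to the next layer. Repeating this across layers turns out to be optimal.

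**Theorem 2 (Possibility).** *Let $n,K,p,q\ge1$ be integers with $pq\ge2$. There is a network satisfying Axioms 1–3 that tracks $n$ registers for $(pq)^K$ steps. It has $K$ layers, $K-1$ scalar gates, $w=0$, $\rho=1$, and*

$$N=Knq,\qquad\Lambda=2^pK\sqrt{nq}.$$

*Sketch of Proof.* See Appendix B.3. Each layer has $q$ coordinates per register, and each coordinate absorbs $p$ entries with weights $1,2,\dots,2^{p-1}$. After $pq$ entries, the layer passes its latest value for each register upward as a single entry, and then erases itself. The top layer never erases. ∎

The layout resembles a log-structured merge tree [19].

### 4.2 The price of a missing gate

**Corollary 1.** *Fix $n,G,L,w,\rho$. Among networks satisfying Axioms 1–3 with at most $L$ layers and $G$ gates, the least budget that tracks $n$ registers for $T$ steps is*

$$M=\begin{cases}O(\log T)&\text{if }n\le G,\\[2pt] \Theta\!\left(T^{1/\min\{L,\,G+1\}}\right)&\text{if }n>G.\end{cases}$$

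*Proof.* The first case is the construction in Section 3.2. In the second, Theorem 1 gives the lower bound. Theorem 2 with $K=\min\{L,G+1\}$, $q=1$ and $p=\lceil T^{1/K}\rceil$ gives the upper bound. ∎

The same order is attained with $p=\lceil\log T\rceil$ and $q=\lceil T^{1/K}/p\rceil$. So at polynomial sensitivity, a missing gate raises the necessary state dimension from $O(1)$ to $\Theta(T^{1/K}/\log T)$. Each added layer improves the exponent until there are $G+1$ layers, and further layers leave it unchanged.

## 5 Discussion and Related Work

### 5.1 Extension to random inputs

The words in Theorem 1 depend on the network. Failure also occurs on random data with a fixed schedule, provided that the registers change at sufficiently different rates. Given $m\ge1$, put

$$\tau_1=(L+1)w+G+2,\qquad\tau_{j+1}=(L+1)(m+1)\tau_j,\qquad T=(m+1)\tau_{G+1}.$$

For $j=1,\dots,G+1$, write an independent fair bit to register $j$ at each time $t\equiv j\pmod{\tau_j}$. These times never coincide, because they differ modulo $\tau_1$. All other tokens are blank.

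**Theorem 3 (Random inputs).** *There is a constant $C=C(G,L,\rho)$ with the following property. If a network satisfies Axioms 1–3 with $G$ gates and $M\le m/C$, then the probability that it is correct throughout this input is at most $2^{-m/2}$.*

The proof is in Appendix B.4. Here $m=\Theta(T^{1/(G+1)})$, so the exponent is optimal whenever $L>G$. By averaging, the bound also holds for randomized networks.

### 5.2 Scope

The delta rule [5, 20] escapes these bounds because it violates Axiom 2. Its transition $I-e_ie_i^\top$ erases one direction and preserves the rest, so a single head tracks $n$ registers. Theorem 1 thus gives a rigorous form, valid at every depth, of the informal argument in [5].

The results have four limits.

- The recurrence (1) is evaluated exactly. Rounding or saturating the state could act as an additional eraser.
- Global attention and feedback through generated tokens lie outside the model.
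- Theorem 2 uses the position $t$. A network without positional information needs one more ungated layer to count.
- Corollary 1 is tight for fixed $n,G,L$, but the dependence of its constants on those parameters is not. For networks with dozens of layers, the length in (2) is far beyond practical contexts.

### 5.3 Related work in sequence modeling

**Formal languages.** Sarrof et al. [7] show that, among regular languages, finite-precision state space models with nonnegative gates capture exactly the star-free ones. Other work studies circuit upper bounds [8], negative eigenvalues [9] and group tracking [10]. The obstructions found there involve groups. Register tracking is star-free, so Corollary 1 gives a strict hierarchy, by number of gates, inside the class that those results treat as easy.

**Scalar and diagonal gates.** Hu et al. [12] characterize when a single state space layer has an exact representation as attention with a scalar-gate mask. Huang et al. [13] give constructions for recall tasks in Mamba and Mamba-2. Theorem 1 allows approximation, arbitrary depth, and arbitrary Lipschitz maps between layers.

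**Memory lower bounds.** Counting arguments such as [11] bound the state by the information that must be retained. Here that is only $O(n)$ bits, at every length. Our bound comes from obsolete information that the network cannot discard. Empirically, Chen et al. [21] link oversized states in Mamba-2 to a failure to forget. Theorem 2 shows one way in which a large state can hide such a failure up to a finite length.

## 6 Conclusion and Future Work

The number of independent memories that a gated linear network can overwrite indefinitely is at most its number of forget gates, and one layer attains this number. State size, sensitivity and depth can replace a missing gate only for a limited time, whose order is given by Corollary 1.

Open directions include the exact dependence on the number of registers, the number of gates needed for a general finite automaton, and whether gradient descent finds the layered reweighting of Theorem 2.

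## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $L,\ G,\ N$ | number of layers, number of gates, total state dimension |
| $w,\ \rho,\ \Lambda$ | window, exponent in Axiom 2, sensitivity |
| $M,\ K$ | $N\log(2\Lambda T)$ and $\min\{L,G+1\}$ |
| $d_\ell(x,x')$ | distance in layers $1,\dots,\ell$ over the final window |
| $\Delta^h_t$ | state of head $h$ at time $t$ on $x$, minus its state on $x'$ |
| $\pi^h(t_0,t_1]$ | $\prod_{t_0<t\le t_1}\Vert A^h_t\Vert$, computed on $x$ |
| $S,\ \mu,\ \kappa$ | $\Lambda T$, $\ 2\Lambda^2T^2$, $\ (3\Lambda^2T^2)^L$ |

## B Proofs

### B.1 Basic estimates

All words below have length at most $T$. Note that $\kappa\ge(1+\mu)^L$ and $\kappa\ge3S\ge3T$.

Axioms 1 and 3 give $\|s^h_t\|\le S$. The full state thus lies in a ball of radius $S$ for the norm $\max_h\|s^h\|$ on $\mathbb R^N$. Comparing volumes shows that

$$\text{at most }(1+2S/\varepsilon)^N\text{ full states are pairwise more than }\varepsilon\text{ apart.} \tag{4}$$

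**Lemma 1.** *Let $x,x'$ have equal length.*

*(a) Suppose that $h$ is in layer $\ell$, and $d_{\ell-1}(x_{\le t},x'_{\le t})\le\delta$ for $t_0<t\le t_1$. With $\pi=\pi^h(t_0,t_1]$,*

$$\pi^\rho\|\Delta^h_{t_0}\|-\mu\delta\ \le\ \|\Delta^h_{t_1}\|\ \le\ \pi\|\Delta^h_{t_0}\|+\mu\delta.$$

*(b) For every $\ell$ and every word $v$, we have $d_\ell(xv,x'v)\le\kappa\, d_\ell(x,x')$.*

*Proof.* (a) Drop the index $h$, and let primes denote the run on $x'$. Subtracting the recurrences gives

$$\Delta_t=A_t\Delta_{t-1}+e_t,\qquad e_t=(A_t-A'_t)s'_{t-1}+r_t-r'_t.$$

Axiom 3 gives $\|e_t\|\le\Lambda(S+1)\delta$. Put $\Phi=A_{t_1}\cdots A_{t_0+1}$. By Axiom 1,

$$\|\Delta_{t_1}-\Phi\Delta_{t_0}\|\le T\Lambda(S+1)\delta\le\mu\delta.$$

Finally, $\|\Phi\|\le\pi$, and Axiom 2 gives $\sigma_{\min}(\Phi)\ge\pi^\rho$.

(b) Assume that $\varepsilon=d_\ell(x,x')$ is finite. We show by induction on $j\le\ell$ that $d_j(xv,x'v)\le(1+\mu)^j\varepsilon$ for all $v$. For $j=0$, the tokens in the window agree. A head in layer $j$ differs by at most $\varepsilon$ during the final window of $x$. By (a), it differs at any later time by at most $\varepsilon+\mu(1+\mu)^{j-1}\varepsilon\le(1+\mu)^j\varepsilon$. ∎

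### B.2 Proof of Theorem 1

Set

$$R=(\rho+5)K+3,\qquad\varepsilon_0=\kappa^{1-R},\qquad m=\lfloor NR\log\kappa\rfloor+1.$$

For every $\varepsilon\ge\varepsilon_0$, these choices give

$$2S\kappa^{-R}\le\varepsilon,\qquad(1+2S/\varepsilon)^N\le\kappa^{RN}<2^m. \tag{5}$$

A word is *over* a set $J$ of registers if it writes only to $J$. A **fork** over $J$ is a pair $(u_0,u_1)$ of equally long words over $J$, together with a *marked* register $i\in J$. Both words must write to $i$, and the last such write in $u_b$ must have value $b$.

Let $F(\ell,\nu,\varepsilon,\tau)$ be the following statement.

> For every word $z$ with $|z|\le T-\tau$ and every set $J$ of at least $\nu$ registers, there is a fork over $J$ of length at most $\tau$ with $d_\ell(zu_0,zu_1)\le\varepsilon$.

The next two lemmas share these assumptions:

- $0\le k<\ell\le L$, and every head in layers $k+1,\dots,\ell-1$ is ungated;
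- layer $\ell$ has $g$ gated heads;
- $F(k,\nu,\varepsilon,\tau)$ holds, with $\varepsilon\ge\varepsilon_0$ and $\tau\ge Lw+2$.

Write $\varepsilon'=\kappa^{\rho+3}\varepsilon$.

**Lemma 2 (Forgetting or indifference).** *Let $P$ be a set of gated heads of layer $\ell$. Let $|z|\le T-2m\tau$ and $|J|\ge\nu$. Then at least one of the following holds.*

*(i) There are a head $h\in P$ and a word $v$ over $J$, of length at most $2m\tau$, such that $\pi^h(|z|,|zv|]\le1/\kappa$ on $zv$.*

*(ii) There is a fork over $J$, of length at most $2m\tau$, such that $d_{\ell-1}(zu_0,zu_1)\le\varepsilon'$. Moreover, its two final states differ by at most $\varepsilon'$ in every head of layer $\ell$ that is ungated or belongs to $P$.*

*Proof.* Assume that (i) fails.

*Step 1: a collision.* Put $z_0=z$. For $i=1,\dots,m$, apply $F(k,\nu,\varepsilon,\tau)$ at $z_{i-1}$ to obtain a fork $(u_{i,0},u_{i,1})$ over $J$. Then put $z_i=z_{i-1}u_{i,0}\bot^{Lw}$. For $c\in\{0,1\}^m$, define

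$$X(c)=z\;u_{1,c_1}\bot^{Lw}\cdots u_{m,c_m}\bot^{Lw}.$$

These words have the same block boundaries and a common length $t_1\le|z|+2m\tau$. By (4) and (5), there are $c\ne c'$ such that $x=X(c)$ and $x'=X(c')$ satisfy $\|\Delta^h_{t_1}\|\le\varepsilon$ for every head. Let $j$ be the last index with $c_j\ne c'_j$. Let $t_0$ be the time at which the $j$th fork ends, before its padding.

*Step 2: the first $k$ layers nearly agree from $t_0$ onward.* Let $c^{(i)}$ be $c$ with its first $i$ bits set to zero. For $i\le j$, the words $X(c^{(i-1)})$ and $X(c^{(i)})$ consist of $z_{i-1}u_{i,c_i}$ and $z_{i-1}u_{i,0}$, followed by a common suffix. By Lemma 1(b), their prefixes of any length $t\ge t_0$ are within $\kappa\varepsilon$ in $d_k$. The same holds for $c'$, and $c^{(j)}=c'^{(j)}$. The triangle inequality gives

$$d_k(x_{\le t},x'_{\le t})\le2j\kappa\varepsilon\le\kappa^2\varepsilon\qquad(t_0\le t\le t_1).$$

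*Step 3: undo the common suffix.* Put $\delta_i=(1+\mu)^i\kappa^2\varepsilon$. We claim that, for $0\le i\le\ell-1-k$,

$$d_{k+i}(x_{\le t},x'_{\le t})\le\delta_i\qquad(t_0+iw\le t\le t_1). \tag{6}$$

Step 2 is the case $i=0$. Suppose that (6) holds for $i$, and let $h$ be in layer $k+i+1$. For $t_0+iw\le t\le t_1$, the lower bound in Lemma 1(a) gives

$$\pi^h(t,t_1]^\rho\,\|\Delta^h_t\|\le\varepsilon+\mu\delta_i\le\delta_{i+1}. \tag{7}$$

If $k+i+1<\ell$, then $h$ is ungated and the product equals 1. This proves (6) for $i+1$.

Now take $i=\ell-1-k$ and $t=t_0+Lw$. If $h$ is ungated, the product in (7) is again 1. If $h\in P$, it exceeds $1/\kappa$, because (i) fails and every factor is at most 1. In both cases,

$$\|\Delta^h_t\|\le\kappa^\rho\delta_{\ell-k}\le\varepsilon'.$$

Equation (6) also bounds $d_{\ell-1}$ by $\varepsilon'$ at this time.

Truncate $x$ and $x'$ at $t_0+Lw$ and remove the prefix $z$. Order the two words by their $j$th bit, and mark the register marked by the $j$th fork. This is the fork required in (ii). ∎

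**Lemma 3 (One register per gate).** *Under the same assumptions,*

$$F\big(\ell,\ \nu+g,\ \kappa^{\rho+5}\varepsilon,\ 2(g+1)^2Rm\tau\big)$$

*holds.*

*Proof.* Fix $z$ and $J$ as in this statement. We grow a *main word*, initially $z$, and a list of *rivals*, initially empty. Each rival has the same length as the main word and has its own marked register. It also *owns* a set of gated heads of layer $\ell$. These sets are disjoint.

As long as every rival owns at least one head, perform a round. Apply Lemma 2 at the current main word $x$. Take $P$ to be the set of owned heads, and use the registers of $J$ that no rival has marked. There are at most $g$ rivals at this point, so at least $\nu$ registers are available.

- **In case (i),** append $v$ to the main word and to every rival, and charge the head $h$ once. When a head has been charged $R$ times under its present owner, that owner releases it.
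- **In case (ii),** create the rival $xu_1$, with the fork's marked register. Append $u_0$ to the main word and to every older rival. The new rival owns all gated heads of layer $\ell$ outside $P$.

*Length.* Case (ii) occurs at most $g+1$ times. Each occurrence assigns at most $g$ heads, and each assignment receives at most $R$ charges. The number of rounds is therefore at most

$$(g+1)(1+gR)\le(g+1)^2R-1.$$

Each round adds at most $2m\tau$ tokens. So every call to Lemma 2 meets its length condition, and there is room for $w$ further tokens at the end.

*The final fork.* When the process stops, some rival owns nothing. Append $\bot^w$ to it and to the main word, and call the results $x'$ and $x$. Let $t_0$ be the length of this rival when it was created. Since $t_0$, both words have received the same tokens, and none of those tokens wrote to its marked register. That register therefore holds 0 after $x$ and 1 after $x'$. Removing the prefix $z$ leaves a fork over $J$.

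*Closeness.* By Lemma 2(ii) and Lemma 1(b), we have $d_{\ell-1}(x_{\le t},x'_{\le t})\le\kappa\varepsilon'$ for all $t\ge t_0$. For a head $h$ of layer $\ell$, Lemma 1(a) then gives

$$\|\Delta^h_t\|\le\pi^h(t_0,t]\,\|\Delta^h_{t_0}\|+\mu\kappa\varepsilon'.$$

Let $t$ lie in the final window, so that the process has already stopped. If the rival never owned $h$, then $h$ was ungated or in $P$ at its creation, and $\|\Delta^h_{t_0}\|\le\varepsilon'$. Otherwise it has released $h$, and the first term is at most $2S\kappa^{-R}\le\varepsilon'$ by (5). In either case, $\|\Delta^h_t\|\le(1+\mu\kappa)\varepsilon'\le\kappa^2\varepsilon'$. Hence $d_\ell(x,x')\le\kappa^{\rho+5}\varepsilon$. ∎

*Proof of Theorem 1.* The forks $u_b=(i,b)\bot^{w+1}$ establish $F(0,1,\varepsilon_0,Lw+2)$.

List in increasing order the layers below $L$ that contain a gate, followed by layer $L$. The list has at most $K$ entries. Apply Lemma 3 once for each entry, taking $k$ to be the previous entry, or $0$ at the start.

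At the end, the number of registers required is $G+1$. The error is at most $\kappa^{(\rho+5)K}\varepsilon_0=\kappa^{-2}$. Since $R\le9\rho L$, $m\le2NR\log\kappa$ and $\log\kappa\le2L\log(2\Lambda T)$, each application multiplies the length by at most

$$2(G+1)^2Rm\le648\,\rho^2L^3(G+1)^2M.$$

Thus $F(L,G+1,\kappa^{-2},\tau^*)$ holds. By (2), it applies to the empty word, and gives a fork $(x,x')$. For every continuation $v$, Lemma 1(b) and Axiom 3 give

$$\|y(xv)-y(x'v)\|_\infty\le\Lambda/\kappa\le1/(3T^2).$$

Correct outputs on $x$ and $x'$ would differ by at least $1/3$ in the marked register. Since $T\ge2$, one of them is wrong. ∎

### B.3 Proof of Theorem 2

Let $B=pq$. The *summary* of a time interval is a vector in $\{-1,0,1\}^n$. Its $i$th entry is $2b-1$ if the last write to $i$ in the interval has value $b$, and $0$ if there is no such write.

Let $\mathrm{clip}$ truncate each coordinate to $[-1,1]$, and define

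$$\sigma\triangleright\sigma'=\mathrm{clip}(\sigma+2\sigma').$$

On summaries, this returns the entry of $\sigma'$ wherever that is nonzero, and the entry of $\sigma$ elsewhere. Chains are evaluated from left to right.

*Construction.* Each layer has one head, made of slots $c_0,\dots,c_{q-1}\in\mathbb R^n$. Let $\sigma^0_t$ be the summary of token $t$. For layer $\ell\ge1$ at time $t$, let

$$\sigma^\ell_t=\mathrm{clip}(c_0)\triangleright\cdots\triangleright\mathrm{clip}(c_{q-1}).$$

The gate of layer $\ell<K$ is 0 when $t\equiv1\pmod{B^\ell}$, and 1 otherwise. Layer $K$ has the identity transition.

Layer $\ell$ writes only when $B^{\ell-1}$ divides $t$. With $j=(t/B^{\ell-1}-1)\bmod B$, it then adds $2^{\,j\bmod p}\,\sigma^{\ell-1}_t$ to slot $\lfloor j/p\rfloor$. The output is

$$y_t=\tfrac12\big(\mathbf 1+(\sigma^K_t\triangleright\cdots\triangleright\sigma^1_t)\big).$$

*Correctness.* Each slot coordinate is a sum $\sum_i2^iv_i$ over distinct $i$, with $v_i\in\{-1,0,1\}$. It is an integer with the sign of the last nonzero $v_i$, and it is zero if there is none. Clipping recovers that entry.

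We claim that, for $t\le B^K$, the vector $\sigma^\ell_t$ is the summary of $(\alpha_\ell,\beta_\ell]$, where

$$\alpha_\ell=B^\ell\lfloor(t-1)/B^\ell\rfloor,\qquad\beta_\ell=B^{\ell-1}\lfloor t/B^{\ell-1}\rfloor.$$

This follows by induction on $\ell$. Whenever layer $\ell$ writes, $\sigma^{\ell-1}_t$ summarizes exactly $(t-B^{\ell-1},t]$, and the blocks written since time $\alpha_\ell$ partition $(\alpha_\ell,\beta_\ell]$.

Now $\alpha_K=0$, $\beta_1=t$, and $\alpha_{\ell-1}\le\beta_\ell\le\beta_{\ell-1}$. Combining the summary of $(0,\beta_\ell]$ with $\sigma^{\ell-1}_t$ under $\triangleright$ therefore gives the summary of $(0,\beta_{\ell-1}]$. The chain in the output is thus the summary of $(0,t]$, so $y_t$ is exactly correct.

*Sensitivity.* Writes have norm at most $2^{p-1}\sqrt n$. In each coordinate, a chain changes by at most twice the sum of the changes in its arguments. So $\sigma^\ell_t$ is a $2\sqrt q$-Lipschitz function of its head's state. It follows that writes are $2^p\sqrt q$-Lipschitz and the output is $2K\sqrt q$-Lipschitz. The gates depend only on $t$. Hence $\Lambda=2^pK\sqrt{nq}$ suffices. ∎

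### B.4 Proof of Theorem 3

Put $\delta_L=1/\kappa$. For $\ell=L,\dots,1$, put

$$\theta_\ell=\delta_\ell/(2\kappa),\qquad\delta_{\ell-1}=\theta_\ell^{\rho+1}.$$

Then $\log(1/\delta_0)=O_{L,\rho}(\log(2\Lambda T))$. On a given input, call a head of layer $\ell$ *patient* on an interval $I$ if $\pi^h(I)\ge\theta_\ell$. Patience passes to subintervals, and ungated heads are always patient. Let $W_1=0$, and let $W_j=(m+1)\tau_{j-1}$ for $j>1$.

*Step 1: choose a time scale for each input.* Start with $j=G+1$ and $I=(0,T]$. Suppose that $j>1$, and that some head is not patient on $I$ but is patient on a subinterval of length $W_j$. Replace $I$ by that subinterval, decrease $j$ by one, and repeat.

Each move makes another gated head patient, so all heads are patient if $j$ reaches 1. We end with a pair $(j,I)$ such that $|I|=(m+1)\tau_j$. Every head is either patient on $I$, or patient on no subinterval of length $W_j$.

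The interval $I$ contains $m$ consecutive complete periods of register $j$, each beginning with a write. Take the first $m$ such periods, and let $t_1$ be their last step.

*Step 2: correct inputs have separated states.* Let $x\ne x'$ be inputs on which the network is always correct. Suppose that they yield the same pair $(j,I)$ and differ only in those $m$ writes. We claim that their full states at $t_1$ are more than $\delta_0$ apart.

Suppose not. Let $t_0$ be the last time at which the inputs differ, and put $a_\ell=t_0+1+\ell(W_j+w)$. We show by induction that all heads in layers $1,\dots,\ell$ differ by at most $\delta_\ell$ throughout $[a_\ell,t_1]$. The statement is empty for $\ell=0$.

Given the statement for $\ell-1$, we have $d_{\ell-1}\le\delta_{\ell-1}$ at all times in $[a_{\ell-1}+w,t_1]$. Let $h$ be in layer $\ell$ and let $t\in[a_\ell,t_1]$. If $h$ is patient on $I$ for the input $x$, Lemma 1(a) on $(t,t_1]$ gives

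$$\|\Delta^h_t\|\le\theta_\ell^{-\rho}(\delta_0+\mu\delta_{\ell-1})\le\kappa\theta_\ell\le\delta_\ell.$$

Otherwise, Lemma 1(a) on $(t-W_j,t]\subseteq I$ gives

$$\|\Delta^h_t\|\le2S\theta_\ell+\mu\delta_{\ell-1}\le2\kappa\theta_\ell=\delta_\ell.$$

This completes the induction.

By construction, $\tau_j\ge L(W_j+w)+w+2$. So the window ending at $t_0+\tau_j-1$ lies in $[a_L,t_1]$. At that time the outputs differ by at most $\Lambda\delta_L<1/3$, although register $j$ holds different bits. This contradiction proves the claim.

*Step 3: count.* Fix $(j,I)$ and all bits outside its $m$ selected writes. By Step 2 and (4), at most $(1+2S/\delta_0)^N$ of the $2^m$ completions are correct inputs that yield $(j,I)$. There are at most $(G+1)T$ such pairs. The probability of being correct throughout is therefore at most

$$(G+1)\,T\,(1+2S/\delta_0)^N\,2^{-m}\ \le\ 2^{\,C'M-m},$$

for a constant $C'=C'(G,L,\rho)$. Taking $C=2C'$ completes the proof. ∎
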